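\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\epsilon}
\newcommand{\ga}{\gamma}
\newcommand{\cS}{\mathcal S}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Locks and the number of clusters generated by random pair incompatibilities among three or more alleles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider genotypes with $n$ loci, each carrying one of $q\ge3$ alleles that mutate along the edges of a fixed connected graph $H$ with $\ell$ leaves. Each pair of alleles at distinct loci is lethal independently with probability $\ga/n$. With two alleles, Pitman showed that the number of clusters of viable genotypes is tight at every density below the viability threshold. With more alleles a new phase can appear. Suppose $H$ is the path on three vertices (a diploid locus) or a tree with no vertex of degree two. For $\ga<1/\ell$ the number of clusters converges weakly to an explicit finite random variable $N$. For every $\ga$ strictly between $1/\ell$ and the viability threshold, which is larger, its logarithm is of order $n$ in probability. As $\ga\uparrow1/\ell$ we have $\ln N=(1-\ell\ga)^{-1/\beta+o(1)}$ in probability, where $\beta$ solves an explicit equation; for the path, $1/\beta=1.630\ldots$. For other graphs $H$ we prove the limit law below an explicit density, which may be smaller than $1/\ell$.
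\end{abstract}

\section{Introduction}

Fix a connected graph $H$ whose vertex set $A$ has $q\ge3$ elements. A genotype on the loci $[n]=\{1,\dots,n\}$ is a word in $A^n$, and $a_i$ denotes the allele $a$ at locus $i$. A mutation changes one locus along an edge of $H$. An {\em incompatibility} is a pair of alleles at distinct loci. Given a list $F$ of incompatibilities, a genotype is {\em viable} if it contains no pair from $F$. The viable genotypes and the mutations between them form a graph $Q_F$, whose components are the {\em clusters}. We put each pair in $F$ independently with probability $p=\ga/n$, where $\ga>0$ is constant, and let $N_n$ be the number of clusters.

The graph $Q_F$ is a fitness landscape with two levels of fitness \cite{Gav,GPG}, and $H$ is its allele graph \cite{SK}. Our main example is the path $0-1-2$. It describes a diploid locus whose homozygotes $0$ and $2$ are joined through the heterozygote $1$, with incompatibilities acting between these single locus states. A star describes a wild type with several mutant forms. In logical terms, $F$ is a random binary constraint satisfaction problem. With two values it would be a 2-SAT formula. With three or more, deciding whether a viable genotype exists is NP-complete.

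For two alleles and $p=c/(2n)$, viable genotypes exist asymptotically almost surely (a.a.s.) if $c<1$, and a.a.s.\ do not if $c>1$. Pitman \cite{Pit,Pit11} proved that for every $c<1$ the number of clusters converges weakly to $2^\Psi$ with $\Psi$ Poisson. So that landscape stays in a few pieces until it disappears. We ask whether this is special to two alleles: {\em can pair incompatibilities break a landscape into exponentially many clusters before they destroy it, and if so, at what density?}

The answer depends on the leaves of $H$. Let $\ell$ be their number and put $c=\ell\ga$. For $b\in A$, let $\ell_b$ be the number of leaves adjacent to $b$. These are the one-vertex components of $H-b$; let $m_b$ count the other components. Consider the branching process in which every individual has, independently for each $b\in A$, a Poisson$(\ga)$ number of {\em litters} of type $b$, each consisting of $\ell_b$ children (possibly none). The mean number of children is $c$, so the process is finite when $c\le1$. Define recursively
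\begin{equation}\label{eq:W}
W(x)=\prod_{\text{litters of }x}\Big(m_b+\sum_{y\text{ in the litter}}W(y)\Big),
\end{equation}
where $b$ is the type of the litter, and let $W\ge1$ be the value at the root. For $c<1$ put
\begin{equation}\label{eq:N}
N=\prod_{k\ge2}\ \prod_{r=1}^{\Psi_k}\big(1+W_{k,r,1}\cdots W_{k,r,k}\big),
\end{equation}
where $\Psi_k$ is Poisson with mean $c^k/k$, the $W_{k,r,j}$ are copies of $W$, and all are independent. Finally, with $d(a)$ the degree of $a$ in $H$, let
$$g(\theta)=\sum_{a\in A}\theta^{d(a)},\qquad \ga_H=\inf_{0<\theta<1}\frac{-\ln(1-\theta)}{g(\theta)} .$$
Then $\ga_H\ge1/q$, and letting $\theta\to0$ shows that $\ell\ga_H\le1$.

\begin{thm}\label{thm:law}
If $\ga<\ga_H$, then $N_n$ converges weakly to $N$. In particular, $P(N_n=1)\to(1-c)e^c$.
\end{thm}

By the {\em viability threshold} $\ga_*$ we mean the supremum of the $\ga$ for which viable genotypes exist a.a.s. It depends only on $q$, and a first moment bound gives $\ga_*\le2\ln q$.

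\begin{thm}\label{thm:exp}
Suppose $\ell\ge1$ and $1/\ell<\ga<\ga_*$. For every $\ep>0$ there is a $\delta>0$ such that $P(N_n\ge e^{\delta n})\ge1-\ep$ for all large $n$.
\end{thm}

\begin{cor}\label{cor:sharp}
If $H$ is the path on three vertices or a tree with no vertex of degree two, then $\ga_H=1/\ell<\ga_*$. Thus $N_n$ passes from tight to exponentially large at $\ga=1/\ell$, strictly inside the viable phase.
\end{cor}

Indeed, for the path $g(\theta)=2\theta+\theta^2\le-2\ln(1-\theta)$. The other trees have fewer than $\ell$ internal vertices, so
$$g(\theta)\le\ell(\theta+\theta^3)\le\ell\big(\theta+\tfrac{\theta^2}2+\tfrac{\theta^3}3+\tfrac{\theta^4}4\big)\le-\ell\ln(1-\theta).$$
Viability does not depend on the edges of $H$, and extra alleles only help. So Theorem~\ref{thm:law} for the triangle gives $\ga_*\ge\ga_{K_3}=0.818\ldots>1/2\ge1/\ell$.

Our last theorem describes the approach to this transition. Let
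$$\kappa=\frac1\ell\sum_{b\in A}\ell_b(\ell_b-1),\qquad \psi(\alpha)=-\frac{\Gamma(1-\alpha)^2}{\Gamma(1-2\alpha)} .$$

\begin{thm}\label{thm:crit}
Suppose $\ell\ge1$. The equation $\psi(\beta)=\kappa$ has a unique root $\beta\in[1/2,1)$, and as $c\uparrow1$ the random variable (\ref{eq:N}) satisfies
$$\ln N=(1-c)^{-1/\beta+o(1)}\quad\text{in probability.}$$
\end{thm}

For diploid loci, $\kappa=1$ and $1/\beta=1.630\ldots$. By contrast, the logarithm of Pitman's limit grows only like $\ln\frac1{1-c}$.

The closest earlier work is \cite{Pit,Pit11,GPG}, from which we take the idea of counting clusters through cycles of a digraph. We know of no earlier determination of the number of clusters in this model for $q\ge3$. For random linear equations, an exact clustering threshold is known when a step may change polylogarithmically many variables \cite{AM,IKKM}. For random $k$-SAT with large $k$, the connectivity of typical pairs of solutions under single flips is studied in \cite{WYYZ}. Our theorems instead count all components, however small. The equation for $\beta$ is not new. For $\kappa>0$ it is equivalent to the equation found in \cite{ABBDS} for the longest increasing subsequence of a Brownian separable permuton with parameter $1/(1+\kappa)$, whose exponent is $1/(2\beta)$. Both problems mix sums and maxima on a critical tree.

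\section{The digraph of leaves}

Each leaf allele $x$ has a unique neighbor at its locus, its {\em stem} $x^*$. Since $q\ge3$, a stem is never a leaf. Let $D_F$ be the digraph on the leaf alleles with an arc $x\to y$ whenever $\{x,y^*\}\in F$. This arc says that $y$ cannot mutate while $x$ is present. A {\em lock} is a directed cycle of $D_F$ on distinct loci. If a viable genotype carries all the alleles of a lock, then so does every genotype in its cluster. A lock of length $k$ is formed by $k$ distinct incompatibilities, and they determine it.

A lock also confines other loci. We define the {\em descendants} of a lock $C$ as follows. The alleles of $C$ are descendants. If $x$ is a descendant and $\{x,b_j\}\in F$ is not one of the incompatibilities forming $C$, then the $\ell_b$ leaves at $j$ with stem $b_j$ are descendants, and they form a litter of $x$ of type $b$. The {\em range} of $C$ consists of the loci of $C$ and all these loci $j$, including those with $\ell_b=0$.

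For example, take the path $0-1-2$ and the list $\{0_1,1_2\},\{0_2,1_1\}$ on two loci. The genotype $00$ carries a lock and is isolated, and the other six viable genotypes form one cluster. Now add a third locus and the incompatibility $\{0_1,1_3\}$. The locked cluster splits into $000$ and $002$, while the other cluster does not split. There are three clusters in all.

We also regard $F$ as a multigraph on the loci. For $B\subset[n]$, let $F[B]$ be the set of incompatibilities inside $B$, and $Q[B]$ the landscape they define on $A^B$. We call $B$ a {\em tree} or {\em unicyclic} if this multigraph on $B$ is connected and has no cycle or exactly one cycle, respectively. An allele is {\em attainable} in a landscape if it occurs in every cluster.

A {\em shield} for $B$ is a sequence of mutations $x_1\mapsto y_1,\dots,x_s\mapsto y_s$ at distinct loci outside $B$ such that
\begin{itemize}
\item[(a)] every allele incompatible with $y_t$ is among $x_1,\dots,x_{t-1}$;
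\item[(b)] every allele off $B$ that is incompatible with an allele on $B$ is among $x_1,\dots,x_s$.
\end{itemize}
Start from a viable genotype and, for $t=1,\dots,s$, perform the $t$th mutation if $x_t$ is present. By (a) the genotype stays viable. At the end no $x_t$ is present, so by (b) the loci of $B$ may follow any path of $Q[B]$. Hence, if $B$ has a shield, every allele attainable in $Q[B]$ is attainable in $Q_F$.

\section{The number of clusters}

\subsection{Two deterministic lemmas}

\begin{lem}\label{lem:small}
Let $B$ be a tree or unicyclic. If $F[B]$ has no lock, then $Q[B]$ has one cluster and every allele is attainable. If $F[B]$ has a lock $C$, then every allele outside its range is attainable, and $Q[B]$ has $1+\prod_{x\in C}W(x)$ clusters, where (\ref{eq:W}) is applied to the descendants of $C$ in $F[B]$.
\end{lem}

\begin{proof}
Call a cluster {\em full} if every allele occurs in it. A single locus has one cluster, which is full.

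Next suppose $F[B]$ is a cycle with incompatibilities $\{x_j,y_{j+1}\}$, $j\in\mathbb Z/k\mathbb Z$. Here $x_j$ and $y_j$ are alleles at the $j$th locus, possibly equal. Call all other alleles {\em free}. Every locus has a free allele, and one locus can move at will while the others carry free alleles. So the genotypes made of free alleles lie in a single full cluster.

In any other cluster, choose a genotype with as many free alleles as possible. After reversing the cycle if necessary, it carries some $x_j$. A mutation to a free allele is always allowed, so $x_j$ has no free neighbor. Thus $x_j$ is a leaf with stem $y_j$. This stem does have a free neighbor, so the mutation from $x_j$ to $y_j$ must be lethal, which means that $x_{j-1}$ is present. Going around the cycle, we find that $x_1,\dots,x_k$ form a lock carried by the genotype. Conversely, if the cycle is a lock, then the genotype that carries it is viable and isolated. This proves the lemma for a cycle.

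Now attach the remaining loci one at a time. Suppose the new locus $j$ is attached by $\{y,b_j\}$, and let $\mathcal K$ be a cluster on the earlier loci. For $a\ne b$ the set $\mathcal K\times\{a\}$ is viable and connected. If some genotype of $\mathcal K$ lacks $y$, all these sets are joined through it, and any viable extension by $b$ is adjacent to one of them. Then $\mathcal K$ extends to one cluster, in which every allele at $j$ occurs. If instead $y$ is common to all of $\mathcal K$, then the extensions are the products of $\mathcal K$ with the components of $H-b$. In $\ell_b$ of these the locus $j$ is fixed at a leaf with stem $b_j$, and in the other $m_b$ it is not fixed. In both cases the sets of alleles that occur at earlier loci are unchanged.

It follows by induction that a full cluster has one extension, again full, and that only descendants of the lock can be common to a cluster. So alleles outside the range are attainable, and the extensions of the locked genotype are counted by (\ref{eq:W}).
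\end{proof}

The next lemma combines shields with the pure literal rule \cite{BFU}.

\begin{lem}\label{lem:reduce}
Let $U$ be the union of the ranges of all locks of $F$. Suppose that
\begin{itemize}
\item[(i)] the ranges are disjoint and unicyclic, and no incompatibility joins two of them;
\item[(ii)] every locus outside $U$ lies in a set $B$ that is a tree or unicyclic, contains every range it meets, and has a shield on loci outside $U$.
\end{itemize}
Then $Q_F$ has $\prod_C\big(1+\prod_{x\in C}W(x)\big)$ clusters, where $C$ runs over the locks.
\end{lem}

\begin{proof}
By (ii) and Lemma~\ref{lem:small}, every allele off $U$ is attainable in $Q_F$.

We claim that whenever $U\subsetneq S\subset[n]$, some allele on $S\setminus U$ belongs to no incompatibility of $F[S]$. Suppose not, and take a set $B$ as in (ii) that meets $S\setminus U$. By (a) and induction on $t$, the locus of the $t$th mutation of its shield is not in $S$. By (b), each locus of $(S\cap B)\setminus U$ then has degree at least $q\ge3$ in $F[S\cap B]$. Choose such a locus as far as possible from the cycle of $B$, or from a fixed root if $B$ is a tree. Its more distant neighbors in $B$ are not in $S\setminus U$. Nor are they in $U$, because $B\cap U$ is empty or is a connected set containing the cycle. So its degree in $F[S\cap B]$ is at most two, a contradiction.

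By the claim, we can list the loci outside $U$ as $i_1,i_2,\dots$ and choose an allele $v_t$ at $i_t$ that is compatible with every allele on $U\cup\{i_{t+1},i_{t+2},\dots\}$. Overwriting a genotype with $v_1,\dots,v_t$ preserves viability and takes walks in $Q_F$ to walks, possibly with pauses. Suppose a cluster has a genotype carrying $v_1,\dots,v_{t-1}$. Follow a path from it to a genotype carrying $v_t$, and overwrite the path with $v_1,\dots,v_{t-1}$. This shows that the cluster has a genotype carrying $v_1,\dots,v_t$.

Thus every cluster meets the set of viable genotypes that carry all the $v_t$. This set is a copy of $Q[U]$, and overwriting shows that two of its points are connected within it whenever they are connected in $Q_F$. So $Q_F$ and $Q[U]$ have equally many clusters. By (i), $Q[U]$ is the Cartesian product of the landscapes on the ranges, and Lemma~\ref{lem:small} gives the count.
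\end{proof}

\subsection{Proof of the limit law}

We find shields by a search similar to the recursive rearrangements of \cite{Sem}. Let $B$ be a set of loci. Some pairs of alleles may have been inspected already, provided that all incompatibilities found so far lie inside $B$. The {\em search from $B$} grows a forest of {\em targets} and {\em blockers}. Its roots are the alleles on $B$, which are targets of depth $0$.

To {\em examine} a target $y$ of depth $k$, we inspect one at a time the uninspected pairs containing $y$. Each allele $x$ found to be incompatible with $y$ becomes a blocker and a child of $y$. The neighbors of $x$ in $H$ become children of $x$ and targets of depth $k+1$. An examined target is {\em settled} once all of its children are settled, and a blocker is settled once one of its children is.

At stage $k$ we examine the targets of depth $k$ that have no settled ancestor at the start of the stage. If there are none, then all roots are settled and the search {\em succeeds}. It stops with a {\em collision} as soon as it finds an incompatibility between two loci that it has already met, counting those of $B$.

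A successful search shows that $F[B]$ consists only of the incompatibilities known beforehand. It also gives a shield for $B$. Take the blockers of the roots, mutate each to a settled child, do the same for the blockers of these children, and so on. Then list the mutations in order of decreasing depth.

\begin{lem}\label{lem:search}
Let $\ga<\ga_H$ and $|B|\le\ln^4n$. Uniformly in the earlier inspections, the search from $B$ meets more than $q|B|\ln^3n$ new loci with probability $O(n^{-3})$, and it collides with probability at most $n^{-1+o(1)}$.
\end{lem}

\begin{proof}
Fix $\ga'\in(\ga,\ga_H)$. For large $n$, a Poisson$(\ga')$ variable dominates a binomial$(n,p)$ variable. So until a collision we can embed the forest in an ideal one, where every target independently has a Poisson$(\ga')$ number of blockers of each type $a\in A$, each with $d(a)$ children. Extra blockers can only delay settlement, so it is enough to bound the ideal search from one root.

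Let $Z_k$ be the number of targets it examines at stage $k$. The root is settled before that stage exactly when $Z_k=0$. Hence $Z_{k+1}$ is a sum over the blockers of the root. A blocker of type $a$ contributes the sum of $d(a)$ independent copies of $Z_k$ if all of them are positive, and zero otherwise. With $\phi_k(z)=E(z^{Z_k};Z_k>0)$ and $\theta_k=\phi_k(1)$, we get $\phi_0(z)=z$ and
$$\phi_{k+1}(z)=e^{-\ga'g(\theta_k)}\big(e^{\ga'g(\phi_k(z))}-1\big).$$
In particular $\theta_{k+1}=1-e^{-\ga'g(\theta_k)}$, which decreases to $0$ because $\ga'<\ga_H$.

Since $\ga'g'(0)=\ga'\ell<1$, there are $\rho<1$ and $\eta>0$ such that $e^{\ga'g(s)}-1\le\rho s$ for $0\le s\le\eta$. Choose $k_0$ with $\theta_{k_0}<\eta$, and then $z>1$ with $\phi_{k_0}(z)\le\eta$. It follows that $\phi_k(z)=O(\rho^k)$, so
$$P(Z_k\ge s)=O(\rho^kz^{-s}),\qquad s\ge1 .$$
With probability $1-O(n^{-4})$ there are therefore $O(\ln n)$ stages with $O(\ln n)$ targets each, and these have at most $\ln^3n$ blockers in all. Summing over the $q|B|$ roots proves the first assertion.

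While at most $s$ loci have been met, at most $(qs)^2$ inspections can cause a collision, and each does so with probability $p$. This proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The expected number of locks of length $k\ge2$ is $(n)_k\ell^kp^k/k$, where $(n)_k$ is the falling factorial. This is at most $c^k/k$ and converges to it.

Condition on finitely many locks on disjoint loci, and reveal their descendants one at a time. For each $b$, a descendant has an asymptotically Poisson$(\ga)$ number of litters of type $b$, and in a bounded number of steps a.a.s.\ no locus is met twice. Since $c<1$, the families converge in total variation to independent copies of our branching process. Distinct locks that share a locus have more incompatibilities than loci, so overlapping tuples of bounded lengths contribute $O(n^{-1})$ to factorial moments. By the method of moments, the numbers of locks with given lengths and families converge to independent Poisson variables.

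Because $\sum c^k/k<\infty$, the expected number of locks whose range has more than $M$ loci tends to $0$ as $n\to\infty$ and then $M\to\infty$. So $|U|$ is tight. For fixed $M$, a.a.s.\ no set of at most $M$ loci spans more incompatibilities than loci. Thus condition (i) of Lemma~\ref{lem:reduce} holds a.a.s., and the product in that lemma converges weakly to $N$.

It remains to check (ii). Let $F_0$ be a list, possibly empty, on a set $U_0$ of at most $M$ loci, all of whose components are unicyclic. Condition on $F_0\subset F$. For $i\notin U_0$, search from $U_0\cup\{i\}$. If there is a collision, search again from the set of all loci met so far. By Lemma~\ref{lem:search}, both searches collide with probability at most $n^{-2+o(1)}$. So with conditional probability $1-n^{-1+o(1)}$, one of them succeeds for every $i$.

Let $B'$ be the starting set of the successful search. Then $F[B']$ arises from $F_0$ and the isolated locus $i$ by growing trees and adding at most one more edge. The component $B$ of $i$ is the tree grown from $i$, possibly with one extra edge, which either stays in that tree or joins it to one other component. So $B$ is a tree or unicyclic, and it contains every component of $F_0$ that it meets. The shield for $B'$ is a shield for $B$ and avoids $U_0$.

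Each $F_0$ has as many incompatibilities as loci, so $\sum_{F_0}P(F_0\subset F)=O(1)$. Hence a.a.s.\ the conclusion holds for all such $F_0\subset F$ at once. Taking $F_0=F[U]$ and using the tightness of $|U|$, we obtain (ii) a.a.s. Finally, $N=1$ exactly when all $\Psi_k$ vanish, which has probability $(1-c)e^c$.
\end{proof}

\subsection{Proof of exponential growth}

When $c>1$ there are many locks, but we must show that they occur in viable genotypes. Near $\ga_*$ we know nothing about these genotypes except that they exist. We first find a small set of loci that supports many locks. We then show that some viable genotype leaves almost all of these loci free of outside interference.

A {\em segment} is a directed path of $D_F$ with $2L$ alleles. One segment {\em feeds} another through an arc from the second half of the former to the first half of the latter. An {\em $(L,r)$-skeleton} consists of $r$ segments called {\em hubs} and $100r$ segments called {\em links}, on $202Lr$ distinct loci. For each link it also includes one arc through which a hub feeds the link, and one through which the link feeds a hub. The links thus define a digraph on the hubs, with loops allowed. We require that every set of at least $r/4$ hubs span a directed cycle of this digraph.

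\begin{lem}\label{lem:skel}
If $c>1$, there is a constant $K$ such that, for every sufficiently large fixed $L$, $D_F$ a.a.s.\ contains an $(L,r)$-skeleton with $r=\lfloor Kn/L^3\rfloor$.
\end{lem}

\begin{proof}
Write $\ga=\ga_1+\ga_2$ with $\ell\ga_1>1$ and $\ga_2>0$. We may assume that $F$ contains two independent lists with probabilities $\ga_1/n$ and $\ga_2/n$.

In the first list we find a long path by depth-first search, as in \cite{AKS,KS}. Keep a stack of leaf alleles. At each step remove the top allele $x$, or take a leaf at an unused locus if the stack is empty. Reveal the incompatibilities of $x$ with stems at unused loci. For each locus that is hit, keep one such stem and push its leaves onto the stack as children of $x$. These loci, and that of $x$, count as used from then on.

Choose $\eta>0$ with $(1-\eta)\ell\ga_1>1$. While at most $\eta n$ loci are used, the number of children in a step has conditional mean bounded below by a constant greater than one. It is always dominated by $\ell$ times a binomial$(qn,\ga_1/n)$ variable. So after $\eta'n$ steps, with $\eta'>0$ small, the following hold a.a.s.: at most $\eta n$ loci are used, the stack has size $\Omega(n)$, and the squares of the numbers of children sum to $O(n)$. The parents of the alleles in the stack lie on one directed path, whose loci are distinct. By the Cauchy--Schwarz inequality, this path has at least $an$ alleles, for a constant $a>0$.

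Cut the path into $t=\lfloor an/(2L)\rfloor$ segments and let $r$ of them be hubs. In the second list, each segment feeds each other segment independently with probability $\pi\sim\ga_2L^2/n$. For large $L$ we have $r\le t/2$ and $r\pi\le1$. Each non-hub then independently is fed by a hub and feeds a hub with probability at least $(r\pi/2)^2$. The expected number of such segments is at least
$$tr^2\pi^2/8\sim aK\ga_2^2\,r/16 .$$
Choose $K$ with $aK\ga_2^2/16=200$. Then a.a.s.\ we can take the first $100r$ such segments as links. For each, choose uniformly a hub that feeds it and a hub that it feeds. By symmetry, this gives $100r$ independent uniform ordered pairs of hubs.

An acyclic set of at least $r/4$ hubs contains two disjoint sets of size $\lfloor r/8\rfloor$ with no link from the first to the second. The probability that two such sets exist is at most $3^re^{-100r/65}\to0$.
\end{proof}

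Now let $\ga<\ga_*$. Let $e_1,e_2,\dots$ be independent uniform ordered pairs of alleles, regarded as extra incompatibilities; a pair at a single locus is ignored. There is a $\mu>0$ such that, with $M=\lceil\mu n\rceil$, the list $F\cup\{e_1,\dots,e_M\}$ a.a.s.\ allows a viable genotype. This is because, for small $\mu$, it can be coupled to lie a.a.s.\ inside a random list with parameter less than $\ga_*$.

For a set $\cS$ of genotypes, let $T(\cS)$ be the number of $t\in\{0,\dots,M-1\}$ for which some genotype in $\cS$ avoids $e_1,\dots,e_t$. Given an integer $1\le h\le\sqrt n$, define the number
$$V(\cS)=E\exp\big(T(\cS)/h^2\big),$$
where the expectation is over the $e_t$ only. It increases with $\cS$, is at most $e^{M/h^2}$, and equals $1$ when $\cS$ is empty. Let $\cS^Z$ be the set of genotypes in $\cS$ that carry no allele from $Z$.

The next lemma trades one short constraint for several longer ones, an idea due to Friedgut \cite{Fri}. A capped survival time like $T$ is also used in \cite{OAI}.

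\begin{lem}\label{lem:delete}
If $z$ is a uniform allele, then $EV(\cS^{\{z\}})\ge e^{-3/h}V(\cS)$ for every $\cS$.
\end{lem}

\begin{proof}
We claim that for every integer $t$,
\begin{equation}\label{eq:shift}
P\big(T(\cS^{\{z\}})>t\big)\ge e^{-2/h}P\big(T(\cS)>t+h\big).
\end{equation}
We may assume $0\le t<M-h$. Condition on $e_1,\dots,e_t$, and suppose that some genotype of $\cS$ survives them. Let $\xi\le1/q$ be the fraction of the $qn$ alleles that are common to all survivors. The event on the left has conditional probability $1-\xi$. A pair of distinct common alleles kills all survivors, so the event on the right has conditional probability at most $\exp(-h\xi^2+h/n)$. Now (\ref{eq:shift}) follows from $h/n\le1/h$ and
$$1-\xi\ge e^{-2\xi}\ge e^{-h\xi^2-1/h}.$$
To finish, multiply (\ref{eq:shift}) by $e^{(t+1)/h^2}-e^{t/h^2}$ and sum over $t\in\mathbb Z$.
\end{proof}

Let $\zeta=2q^2\ga$. For large $n$, a Poisson$(\zeta)$ number of uniform alleles includes each allele independently with probability at least $qp$. Iterating the lemma and using Jensen's inequality, we get
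\begin{equation}\label{eq:many}
EV(\cS^Z)\ge(1-3\zeta/h)\,V(\cS)
\end{equation}
whenever $Z$ contains each allele independently with probability at most $qp$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $L$ be large. Implicit constants below may depend on $H$, $\ga$ and $\ep$, but not on $L$. List all potential $(L,r)$-skeletons in a fixed order, with $r$ as in Lemma~\ref{lem:skel}, and select the first that is present. Let $F_0$ be its list of incompatibilities and $U=\{j_1,\dots,j_k\}$ its set of loci, so that $k$ is of order $n/L^2$.

Given the selection, the pairs outside $F_0$ have their product law conditioned on a decreasing event. We use Harris's inequality \cite{Har}, which says that under a product measure two decreasing functions are nonnegatively correlated. Put $h=\lfloor\ep M/(36\zeta k)\rfloor$, which is of order $L^2$.

For $j\in U$, let $Z(j)$ be the set of alleles off $U$ that are incompatible with some allele at $j$. For $J\subset U$, let $\cS_J$ be the set of viable genotypes that carry no allele from $\bigcup_{j\in J}Z(j)$. Define
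$$\Xi_s=\max_{J\subset\{j_1,\dots,j_s\}}2^{|J|-s}\,V(\cS_J),\qquad 0\le s\le k .$$
Then $1/2\le\Xi_s/\Xi_{s-1}\le1$. By the choice of $M$, a.a.s.\ $\Xi_0\ge\frac12e^{M/h^2}$.

Let $F^-$ be $F$ with the incompatibilities between $j_s$ and $[n]\setminus U$ removed. Let $\Xi^-\ge\Xi_{s-1}$ be the value of $\Xi_{s-1}$ computed for $F^-$. Choose a maximizer $J^-$ as a function of $F^-$, and let $\cS$ be the corresponding set of genotypes for $F^-$. Then $\cS^{Z(j_s)}=\cS_{J^-\cup\{j_s\}}$, and so
$$\frac{\Xi_s}{\Xi_{s-1}}\ge\frac{\Xi_s}{\Xi^-}\ge\frac{V(\cS^{Z(j_s)})}{V(\cS)} .$$
Condition on the selection and on $F^-$. The pairs between $j_s$ and $[n]\setminus U$ still have a product law conditioned on a decreasing event, and the last ratio is a decreasing function of them. By Harris's inequality and (\ref{eq:many}), its mean is at least $1-3\zeta/h$.

Since $-\ln u\le2(1-u)$ on $[1/2,1]$, the mean of $\ln(\Xi_0/\Xi_k)$, given the selection, is at most $6\zeta k/h$. By Markov's inequality, with probability at least $1-\ep/3$,
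$$\ln(\Xi_0/\Xi_k)\le\frac{18\zeta k}{\ep h}\le\frac M{2h^2}.$$
Together with the bound on $\Xi_0$, this gives $\Xi_k>1$ for large $n$. A maximizer $J$ for $\Xi_k$ then has $\cS_J\ne\emptyset$ and $2^{k-|J|}\le e^{M/h^2}$. Thus $|U\setminus J|=O(n/L^4)$.

By Harris's inequality again, the number of incompatibilities in $F[U]\setminus F_0$ has conditional mean at most $(qk)^2p=O(n/L^4)$. So it is $O(n/L^4)$ with probability at least $1-\ep/3$. Remove their loci from $J$ and take $\sigma\in\cS_J$. With probability at least $1-2\ep/3-o(1)$, we have found a viable $\sigma$ and a set $J$ with $|U\setminus J|=O(n/L^4)$ such that {\em every genotype that agrees with $\sigma$ off $J$ and avoids $F_0$ is viable.}

Call a hub {\em good} if it and all links attached to it lie on $J$. A locus of $U\setminus J$ spoils at most two hubs, and $r$ is of order $n/L^3$. So we may fix $L$ so large that at least $3r/4$ hubs are good. Let $Y$ be any set of $\lceil r/2\rceil$ good hubs. Removing cycles from $Y$ one at a time, we obtain disjoint cycles of hubs that cover a set $Y'\subset Y$ with $|Y'|\ge r/4$. Following the segments turns these cycles into locks on disjoint loci, which contain the $L$th allele of every hub in $Y'$.

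Define a genotype as follows. It carries these locks. At every other locus of $J$, it carries an allele different from both the skeleton's leaf and its stem; this is possible because $q\ge3$. Off $J$ it agrees with $\sigma$. Consider $\{x,y^*\}\in F_0$. If $y$ is on $J$, then $y^*$ is absent. If $y$ is off $J$ and $x$ is on $J$, then $x$ is in none of our locks, because their hubs are good, and so $x$ is absent. If both are off $J$, then $\sigma$ avoids the pair. Hence the genotype is viable.

Different sets $Y'$ give different clusters, since the $L$th allele of some hub is locked in one genotype and absent from the other. A given $Y'$ is contained in at most a fraction $0.7^{\,r/4}$ of the sets $Y$. Therefore $N_n\ge(10/7)^{r/4}$, which is exponential in $n$.
\end{proof}

\subsection{The critical exponent}

For $0<\alpha<1$, the beta integral gives
\begin{equation}\label{eq:psi}
1+\psi(\alpha)=\int_0^1\alpha s^{-\alpha-1}\big((1-s)^{-\alpha}-1\big)\,ds
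=\iint_{\substack{s,t\le1\\ s+t>1}}\alpha^2(st)^{-\alpha-1}\,ds\,dt .
\end{equation}
This is the area of $\{v,w\ge1:v^{-1/\alpha}+w^{-1/\alpha}>1\}$, so $\psi$ is strictly increasing. Since $\psi(1/2)=0$ and $\psi(\alpha)\to\infty$ as $\alpha\uparrow1$, the root $\beta$ exists and is unique.

Let $\Pi_u$ be the Poisson process on $(0,\infty)$ with $us^{-\alpha}$ expected points above $s$. Its sum $\Sigma_u$ is the positive stable variable with $Ee^{-\lambda\Sigma_u}=\exp(-u\Gamma(1-\alpha)\lambda^\alpha)$. The series for the stable density \cite[XVII.6]{Fel} gives
\begin{equation}\label{eq:stable}
P(\Sigma_u\ge1)=-\sum_{k\ge1}\frac{(-u\Gamma(1-\alpha))^k}{k!\,\Gamma(1-k\alpha)}=u+\psi(\alpha)\frac{u^2}2+O(u^3).
\end{equation}
As in \cite{ABBDS}, we identify the exponent by comparison with test functions. We do not use the theorems of that paper, which concern a different tree.

\begin{lem}\label{lem:tail}
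If $c=1$, then $X=\ln W$ satisfies $P(X>x)=x^{-\beta+o(1)}$ as $x\to\infty$.
\end{lem}

\begin{proof}
By (\ref{eq:W}), $X$ is the sum of the points of a Poisson process with a finite intensity $\nu$, one point for each litter. The point of a type $b$ litter exceeds the maximum of $\ell_b$ independent copies of $X$ (zero if $\ell_b=0$) by an amount in $[0,\ln q]$. Hence, for $x>\ln q$,
\begin{equation}\label{eq:nu}
f\big(P(X>x)\big)\le\nu(x,\infty)\le\nu[x,\infty)\le f\big(P(X\ge x-\ln q)\big),
\end{equation}
where $f$ is the increasing function
$$f(u)=\frac1\ell\sum_{b\in A}\big(1-(1-u)^{\ell_b}\big)=u-\kappa\frac{u^2}2+O(u^3).$$
So it is enough to find the tail exponent of $\nu$.

Let $0<\alpha<\beta$, and suppose that $y^\alpha\nu[y,\infty)$ is unbounded. This function is upper semicontinuous. Maximizing it over longer and longer intervals, we find arbitrarily large $x$ such that $u=\nu[x,\infty)$ satisfies $u\ge x^{-\alpha}$ and
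$$\nu[y,\infty)\le u(y/x)^{-\alpha},\qquad 0<y\le x .$$
Along these $x$ we have $u\to0$ and $1/x=o(u)$. The points making up $X$, truncated at $x$, can be coupled below those of $x\Pi_u$. By scaling and (\ref{eq:stable}),
$$P(X\ge x-\ln q)\le P\Big(\Sigma_u\ge1-\frac{\ln q}x\Big)=u+\big(\psi(\alpha)+o(1)\big)\frac{u^2}2 .$$
Now (\ref{eq:nu}) gives $u\le u+(\psi(\alpha)-\kappa+o(1))u^2/2$, contradicting $\psi(\alpha)<\kappa$. Thus $\nu[y,\infty)=O(y^{-\alpha})$.

Next let $\beta<\alpha<1$. A stem $b$ has $m_b+\ell_b\ge2$, so $X$ is unbounded, and $y^\alpha\nu(y,\infty)$ is positive and lower semicontinuous on $[1,\infty)$. If its infimum is zero, then there are arbitrarily large $x$ such that $u=\nu(x,\infty)$ satisfies
$$\nu(y,\infty)\ge u(y/x)^{-\alpha},\qquad 1\le y\le x .$$
Let $I$ be the double integral in (\ref{eq:psi}) restricted to $s,t>\eta$, and fix $\eta>0$ so small that $I>1+\kappa$. By the reverse coupling, $P(X>x)$ is at least the probability that $\Pi_u$ has a point above $1$, or has exactly two points in $(\eta,1]$ and their sum exceeds $1$. That probability is
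$$1-e^{-u}+e^{-u\eta^{-\alpha}}I\frac{u^2}2=u+(I-1)\frac{u^2}2+O(u^3).$$
Then (\ref{eq:nu}) gives $u\ge u+(I-1-\kappa+o(1))u^2/2$, again a contradiction. Thus $\nu(y,\infty)=\Omega(y^{-\alpha})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Put $\ep=1-c$ and $\Lambda=\sum_kk\Psi_k$, and fix a small $\eta>0$. We have $E\Lambda\le1/\ep$, while the sum of $c^k/k$ over $k\ge\ep^{-1+\eta}$ tends to infinity. So $\ep^{-1+\eta}\le\Lambda\le\ep^{-1-\eta}$ with probability tending to one. Also $S\le\ln N\le S+\Lambda$, where $S$ is a sum of $\Lambda$ independent copies of $\ln W$.

Adding litters can only increase $W$, so each copy is dominated by the variable $X$ of Lemma~\ref{lem:tail}. For $0<\alpha<\beta$ we have $EX^\alpha<\infty$, and subadditivity of $x^\alpha$ gives $ES^\alpha=O(1/\ep)$. Hence $S\le\ep^{-(1+\eta)/\alpha}$ with probability tending to one. This proves the upper bound.

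For the lower bound, take $s=\lceil\ep^{-1+\eta}\rceil$ independent families at $c=1$. With probability tending to one, one of them has $\ln W\ge\ep^{-(1-2\eta)/\beta}$, by Lemma~\ref{lem:tail}. They are critical with finite variance, so their total size is of order $s^2$ in probability, and hence is at most $\ep^{-2+\eta}$ with probability tending to one. The intersection of these two events is determined by the litter counts of the first $\ep^{-2+\eta}$ individuals in a sequential construction of the families.

Changing the Poisson mean from $1/\ell$ to $(1-\ep)/\ell$ costs relative entropy $O(\ep^2)$ for each individual, and so $O(\ep^\eta)$ in all. By Pinsker's inequality, the same event has probability tending to one at $c=1-\ep$. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Discussion}

With two alleles the limit $2^\Psi$ has finite mean, and Pitman \cite{Pit} asked whether $EN_n$ converges. For diploid loci the analogous statement fails well before the transition. For the path $0-1-2$, equation (\ref{eq:W}) shows that $w=EW$ satisfies $w=e^{cw-c/2}$. If $w$ is finite, then $ce^{-c/2}=cwe^{-cw}\le1/e$, which is false for $0.464\le c<1$. In this range $N_n$ is tight by Theorem~\ref{thm:law}, and yet $EN_n\to\infty$ by Fatou's lemma.

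Several questions remain. Theorem~\ref{thm:exp} does not show that $n^{-1}\ln N_n$ converges, and it says nothing about the sizes of the clusters it constructs. We have not treated $N_n$ at $c=1$. Finally, when $\ell\ga_H<1$, as for longer paths and complete graphs, our two ranges do not meet. The search then faces a possible obstruction made of alleles that are blocked in several directions at once. We do not know at what density such alleles first occur together in a viable genotype.

\end{document}
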